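\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title{Barb\u{a}lat's Lemma without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 46G10; Secondary 26A12, 26A16, 46A16}
\keywords{Barb\u{a}lat's Lemma, quasi-Banach spaces, Riemann integral, modulus of continuity}

\begin{abstract}
According to Barb\u{a}lat's Lemma, a uniformly continuous real function on the half-line with a convergent integral tends to zero. Farkas and Wegner extended the lemma to Banach spaces and derived rates of decay. We determine how far their results reach beyond Banach spaces, all integrals being taken in Riemann's sense. In an $F$-space the lemma holds exactly when the space is locally convex. For $0<p<1$ and a prescribed modulus of continuity $\omega$ with $\omega^p$ concave, it holds in all $p$-Banach spaces exactly when $\int_0^1\omega(\tau)^p\tau^{p-2}\dd\tau<\infty$. If this integral diverges, we construct a function into $L^p(0,1)$ with modulus $\omega$ which stays arbitrarily close to the constant $1$, although \emph{its integral over every compact interval is zero}. For $p=1/2$ the function can be Lipschitz. If the integral converges, we find a rate of decay which is optimal in $L^p(0,1)$ up to a factor depending only on $p$. Finally, for $0<\alpha\le1$, the lemma holds for $\alpha$-H\"older functions into a given quasi-Banach space if and only if the space has an equivalent $r$-norm for some $r>1/(1+\alpha)$.
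\end{abstract}

\maketitle

\section{Barb\u{a}lat's Lemma and local convexity}\label{SEC-1}

Barb\u{a}lat \cite{Ba} proved that a uniformly continuous function $f\colon[0,\infty)\to\R$ tends to zero as soon as its improper integral converges; see \cite{Sun} for a survey of later variants. Farkas and Wegner \cite{FW} compared $f(t)$ with the mean of $f$ over a short interval. In this way they obtained the lemma in every Banach space \cite[Theorem 4]{FW}, as well as rates of decay \cite[Theorem 8]{FW}. Their argument needs the mean of a small function to be small, which is a matter of convexity. We ask what remains of their results without it.

All spaces below are real. An $F$-space is a complete metrizable topological vector space. Integrals are limits of Riemann sums, with arbitrary tags, as the mesh tends to zero. We say that $f\colon[0,\infty)\to E$ \emph{has a convergent integral} if it is Riemann integrable on every compact interval and $\lim_{t\to\infty}\int_0^tf$ exists.

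\begin{thm}\label{THM-F}
An $F$-space $E$ is locally convex if and only if every uniformly continuous function $f\colon[0,\infty)\to E$ with a convergent integral tends to zero at infinity.
\end{thm}

By a theorem of Mazur and Orlicz \cite{MO}, local convexity is also equivalent to the Riemann integrability of all continuous functions on $[0,1]$. In Theorem \ref{THM-F}, however, integrability is part of the hypothesis. The proof is short and rests on the next lemma, whose tent functions are of the kind used by Popov \cite{Po} and by Albiac and Ansorena \cite{AA}. We fix an $F$-norm $\|\cdot\|$ defining the topology of $E$. It is subadditive and satisfies $\|ax\|\le\|x\|$ for $|a|\le1$.

\begin{lem}\label{LEM-tent}
Let $\delta>0$ and let $x=\sum_{j=1}^m\mu_jy_j$ be a convex combination of vectors with $\|y_j\|\le\delta$. There is a continuous, compactly supported $g\colon\R\to\operatorname{span}\{y_1,\dots,y_m\}$ such that $g(0)=x$, $\|g(t)-g(s)\|\le5\delta$ for $|t-s|\le1$, and $\|\int_a^bg\|\le\delta$ for all $a<b$.
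\end{lem}

\begin{proof}
We may assume $\mu_j>0$ for all $j$. Divide $[0,1]$ into intervals of lengths $\mu_1,\dots,\mu_m$, and let $\kappa_j$ be the tent function of height $2$ over the $j$-th interval, continued with period $1$. Then $u=\sum_j\kappa_jy_j$ satisfies $u(0)=0$ and $\|u(t)\|\le2\delta$. Choose $L>0$ with $\|x/L\|\le\delta$ and put
\[
g(t)=\phi(t)\bigl(x-u(\lambda t)\bigr),\qquad \phi(t)=(1-|t|/L)_+ .
\]
The first two properties hold for every $\lambda>0$. Since $\kappa_j\ge0$ has mean $\mu_j$, the integral of $\mu_j-\kappa_j(\lambda\,\cdot)$ over any interval is at most $1/\lambda$ in absolute value. This remains true after multiplication by $\phi=\int_0^1\one_{\{\phi>r\}}\dd r$, because the sets $\{\phi>r\}$ are intervals. Thus $\|\int_a^bg\|\le\sum_j\|y_j/\lambda\|$, which is at most $\delta$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-F}]
In a locally convex space we argue as in \cite{FW}. For a continuous seminorm $\pi$ and $s>0$ we have
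\[
\pi(f(t))\le\frac1s\,\pi\Bigl(\int_t^{t+s}f\Bigr)+\sup_{t\le\tau\le t+s}\pi\bigl(f(\tau)-f(t)\bigr),
\]
and we let first $t\to\infty$ and then $s\to0$.

If $E$ is not locally convex, there is $\epsilon>0$ such that the convex hull of each ball $\{\|y\|\le2^{-n}\}$ contains a vector $x_n$ with $\|x_n\|>\epsilon$. Let $g_n$ be given by Lemma \ref{LEM-tent} for $x_n$ and $\delta=2^{-n}$. Put $f=\sum_ng_n(\cdot-t_n)$, where the supports of the summands lie in $[0,\infty)$ in increasing order, with gaps longer than $1$. Then $f$ is continuous and $\sup_{|s-t|\le1}\|f(s)-f(t)\|\to0$ as $t\to\infty$, so $f$ is uniformly continuous. On compact intervals it has finite-dimensional range and is therefore integrable. Its integral converges by the Cauchy criterion, but $\|f(t_n)\|>\epsilon$ for all $n$.
\end{proof}

This construction gives no control over the modulus of continuity of $f$. Our main results, Theorems \ref{THM-main}, \ref{THM-each} and \ref{THM-rate}, say how much regularity makes up for the missing convexity.

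\section{Barb\u{a}lat's Lemma for a prescribed modulus of continuity}\label{SEC-2}

A $p$-norm, $0<p\le1$, is a quasi-norm with $\|x+y\|^p\le\|x\|^p+\|y\|^p$, and a $p$-Banach space is a complete $p$-normed space. The standard examples are $\ell^p$ and $L^p=L^p(0,1)$. By the Aoki--Rolewicz theorem, every quasi-Banach space has an equivalent $q$-norm for some $q\in(0,1]$; see \cite{KPR}.

Several failures of calculus in these spaces are known. Rolewicz \cite{Ro} observed that $t\mapsto\one_{(0,t)}\in L^p$ has derivative zero for $p<1$, and Kalton \cite{Ka} found nonconstant curves with derivative zero in every nonzero quasi-Banach space with trivial dual. Popov \cite{Po} constructed a continuous integrable function into $\ell^p$ whose indefinite integral is not differentiable at some point. Albiac and Ansorena \cite{AA} did so in every quasi-Banach space that is not locally convex, and with Wald \cite{AAW} they recently showed that each such space contains a nowhere differentiable Lipschitz curve. On the positive side, the principle that smoothness of order greater than $1/p-1$ permits integration in $p$-Banach spaces goes back to Turpin and Waelbroeck \cite{TW}. We now locate the exact threshold for Barb\u{a}lat's Lemma, and show that below it the indefinite integral does not even determine the integrand.

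From now on $0<p<1$. We call $\omega\colon[0,\infty)\to[0,\infty)$ a \emph{$p$-modulus} if $w=\omega^p$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. A function $f$ \emph{has modulus $\omega$} if $\|f(t)-f(s)\|\le\omega(|t-s|)$ for all $s,t$. Concavity is only a normalization: the least nondecreasing modulus of a uniformly continuous function for the metric $\|x-y\|^p$ is subadditive, and hence within a factor $2$ of its least concave majorant. We write
\[
D(s)=\int_0^s\omega(\tau)^p\,\tau^{p-2}\dd\tau
\qquad\text{and}\qquad
S(t)=\sup_{s\ge t}\Bigl\|\int_t^sf\Bigr\|.
\]

\begin{thm}\label{THM-main}
Let $0<p<1$ and let $\omega$ be a $p$-modulus.
\begin{itemize}
\item[(i)] If $D(1)<\infty$, then every function from $[0,\infty)$ into a $p$-Banach space which has modulus $\omega$ and a convergent integral tends to zero at infinity.
\item[(ii)] If $D(1)=\infty$, then for every $\epsilon\in(0,1)$ there is a function $f\colon\R\to L^p$ with modulus $\omega$ such that $\|f(t)\|_p$ is constant, $\|f(t)-\one\|_p\le\epsilon$ for all $t$, and
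\[
\int_a^bf(t)\dd t\quad\text{exists and equals }0\text{ for all }a<b.
\]
\end{itemize}
\end{thm}

Part (ii) applies to $\omega(\tau)=\tau^{1/p-1}$. After normalization it gives, for instance, a Lipschitz curve in the unit sphere of $L^{1/2}$ all of whose integrals vanish. We know of no earlier example of a nonzero continuous function with vanishing indefinite Riemann integral. Clearly none exists in a space whose dual separates points.

We prepare the proof with two lemmas. The first is a Dini version of the principle of Turpin and Waelbroeck, proved by the usual dyadic argument.

\begin{lem}\label{LEM-dyadic}
Let $D(1)<\infty$ and let $f$ be a function with modulus $\omega$ from $[0,\infty)$ into a $p$-Banach space. Then $f$ is integrable on compact intervals, and
\[
\Bigl\|\int_t^{t+s}f-sf(t)\Bigr\|^p\le2sD(s)\qquad(t\ge0,\ s>0).
\]
\end{lem}

\begin{proof}
Divide $[t,t+s]$ into $2^k$ equal intervals, closed on the left, and let $u_k$ be the step function which on each of them takes the value of $f$ at the left endpoint. Fix a tagged partition of $[t,t+s]$ and write $R(g)$ for the Riemann sum of $g$. On each of the $2^k$ intervals, $u_{k+1}-u_k$ vanishes on the left half and equals a vector $v_j$ with $\|v_j\|^p\le w(2^{-k-1}s)$ on the right half. So $R(u_{k+1}-u_k)=\sum_{j=1}^{2^k}m_jv_j$ with $m_j\ge0$ and $\sum_jm_j\le s$. H\"older's inequality gives
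\[
\|R(u_{k+1}-u_k)\|^p\le s^p\,2^{k(1-p)}w(2^{-k-1}s)\le2s\int_{2^{-k-1}s}^{2^{-k}s}w(\tau)\tau^{p-2}\dd\tau .
\]
As $u_k\to f$ pointwise, we get $\|R(f)-R(u_k)\|^p\le2sD(2^{-k}s)$ for every tagged partition. Step functions are integrable, so $f$ is integrable by the Cauchy criterion. The case $k=0$ yields the estimate.
\end{proof}

The second lemma converts the integral $D$ into a probability distribution. It will provide the widths of the pulses from which our examples are made.

\begin{lem}\label{LEM-width}
Let $\omega$ be a $p$-modulus, $b>0$ and $0<Z<p(1-p)D(b)\le\infty$. There are $a\in(0,b]$ and a random variable $H$ with values in $[a,b]$ such that
\[
\EE\bigl[H^{-p}\min(\delta,H)\bigr]\le w(\delta)/Z\qquad\text{for all }\delta\ge0.
\]
\end{lem}

\begin{proof}
The right derivative $w'_+$ is nonnegative, nonincreasing and right-continuous on $(0,\infty)$. Hence there is a measure $\mu$ on $(0,b]$, finite on compact sets, with $\mu((\tau,b])=w'_+(\tau)$ for $0<\tau<b$. By Fubini's theorem,
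\[
\int\min(\delta,h)\dd\mu(h)=w(\min(\delta,b))\le w(\delta).
\]
Since $h^p=p(1-p)\int_0^\infty\min(\tau,h)\tau^{p-2}\dd\tau$, it follows that $\int h^p\dd\mu(h)\ge p(1-p)D(b)$. Choose $a$ with $Z'=\int_{[a,b]}h^p\dd\mu(h)\ge Z$, and let $H$ have the distribution $h^p\dd\mu(h)/Z'$ on $[a,b]$.
\end{proof}

The function in (ii) will be an infinite product $\prod_k(1-\psi_k(t))$ built from independent random pulse trains $\psi_k$. Each $\psi_k(t)$ has mean one but is zero with high probability. The width of the pulses is spread over many scales, so that it is rarely comparable to the length of a given partition interval. This idea was suggested by Roberts' construction of needle points in $L^p$, for which see \cite{KPR}.

\begin{proof}[Proof of Theorem \ref{THM-main}]
(i) By Lemma \ref{LEM-dyadic},
\begin{equation}\label{eq:upper}
\|f(t)\|^p\le s^{-p}S(t)^p+2s^{1-p}D(s)\qquad(t\ge0,\ s>0).
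\end{equation}
Since $S(t)\to0$, it suffices to let $t\to\infty$ and then $s\to0$.

(ii) We may assume $w(\tau)\le\tau^{1-p}$ for all $\tau$. Indeed, $\tilde w(\tau)=\min(w(\tau),\tau^{1-p})$ is concave, and its integral still diverges. This is clear if $\tilde w=w$ near $0$. Otherwise $w(h)\ge h^{1-p}$ for arbitrarily small $h>0$, and for these $h$ we have $\int_h^{2h}\tilde w(\tau)\tau^{p-2}\dd\tau\ge1/4$.

\emph{Construction.} Put $\epsilon_k=2^{-k-2}\epsilon^p$ and $h_0=1$. For $k=1,2,\dots$ define
\[
\lambda_k=4^k\prod_{j=1}^{k-1}(\lambda_jh_j)^{-1},
\]
and apply Lemma \ref{LEM-width} with $b=h_{k-1}$ and $Z=\lambda_k^{1-p}/\epsilon_k$. This is possible because $D(b)=\infty$. We obtain $h_k>0$ and a random variable $H_k\in[h_k,h_{k-1}]$ with
\begin{equation}\label{eq:H}
\lambda_k^{1-p}\,\EE\bigl[H_k^{-p}\min(\delta,H_k)\bigr]\le\epsilon_kw(\delta)\qquad(\delta\ge0).
\end{equation}
Let $\Pi_k$ be a Poisson point process on $\R$ of intensity $\lambda_k$. We realize all $H_k$ and $\Pi_k$ independently on the probability space $(0,1)$, so that $\|X\|_p^p=\EE|X|^p$. Put
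\[
\psi_k(t)=\frac{\Pi_k\bigl((t,t+H_k]\bigr)}{\lambda_kH_k},\qquad f_0=\one,\qquad f_k(t)=\prod_{j=1}^k\bigl(1-\psi_j(t)\bigr).
\]

\emph{Size and modulus.} We have $n^p\le n$ for integers $n\ge0$, and thus $\EE[\psi_k(t)^p\mid H_k]\le(\lambda_kH_k)^{1-p}$. By \eqref{eq:H} and $H_k\le1$,
\begin{equation}\label{eq:small}
\EE\bigl[\psi_k(t)^p\,\one_{\{H_k\le\delta\}}\bigr]\le\epsilon_k\delta^{1-p}
\qquad\text{and}\qquad\EE\,\psi_k(t)^p\le\epsilon_k .
\end{equation}
The symmetric difference of $(t,t+H_k]$ and $(s,s+H_k]$ has length $2\min(|t-s|,H_k)$. The same reasoning therefore gives
\[
\EE|\psi_k(t)-\psi_k(s)|^p\le2\epsilon_kw(|t-s|).
\]
By independence, a product of factors $1-\psi_j(t_j)$ with distinct indices $j$ has $p$-th absolute moment at most $\prod_j(1+\epsilon_j)\le2$. Hence $\|f_k(t)-f_{k-1}(t)\|_p^p\le2\epsilon_k$. So $f_k$ converges uniformly to a function $f\colon\R\to L^p$, and $\|f(t)-\one\|_p^p\le\epsilon^p$. Changing one factor at a time, we find
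\[
\|f_k(t)-f_k(s)\|_p^p\le\sum_{j=1}^k4\epsilon_jw(|t-s|)\le w(|t-s|),
\]
so $f$ has modulus $\omega$. The distribution of $f_k(t)$ does not depend on $t$, and so $\|f(t)\|_p$ is constant.

\emph{Covariances.} Let $\mathcal H$ be the $\sigma$-algebra generated by all $H_j$. Given $\mathcal H$, the processes $1-\psi_j$ are independent and centered, with covariance $(H_j-|t-s|)_+/(\lambda_jH_j^2)$. For $j<k$ we bound this by $(\lambda_jh_j)^{-1}$. By the choice of $\lambda_k$ we obtain
\begin{equation}\label{eq:cov}
0\le\EE\bigl[f_k(s)f_k(t)\mid\mathcal H\bigr]\le4^{-k}H_k^{-1}\,\one_{\{|t-s|\le H_k\}}\qquad(k\ge1).
\end{equation}
Consider a partition of an interval of length $L$ into intervals $I_i$ with lengths $d_i$ and tags $\xi_i\in I_i$. Let $\gamma_i$ be $\mathcal H$-measurable with $|\gamma_i|\le\one_{\{d_i\le H_k\}}$. For fixed $i$, the intervals $I_j$ with $d_j\le H_k$ and $|\xi_j-\xi_i|\le H_k$ lie within distance $2H_k$ of $\xi_i$, so their total length is at most $4H_k$. Thus \eqref{eq:cov} gives $\EE|\sum_i\gamma_id_if_k(\xi_i)|^2\le4^{1-k}L$, and by Jensen's inequality
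\begin{equation}\label{eq:short}
\Bigl\|\sum_i\gamma_id_if_k(\xi_i)\Bigr\|_p^p\le\eta_k:=(4^{1-k}L)^{p/2}.
\end{equation}

\emph{Riemann sums.} For later use we allow weights $c_i\in[-1,1]$ and put $R(g)=\sum_ic_id_ig(\xi_i)$. Let $k\ge2$, and split $R(f_k-f_{k-1})$ according to whether $d_i\le H_k$ or $d_i>H_k$. Since $H_k\le H_{k-1}$, we may apply \eqref{eq:short} with $\gamma_i=c_i\one_{\{d_i\le H_k\}}$ to both $f_k$ and $f_{k-1}$. So the first part has $p$-th absolute moment at most $\eta_k+\eta_{k-1}$. For the second part we use $f_k-f_{k-1}=-f_{k-1}\psi_k$, where $f_{k-1}$ is independent of $(H_k,\psi_k)$. By \eqref{eq:small}, its $p$-th absolute moment is at most
\[
\sum_id_i^p\;\EE|f_{k-1}(\xi_i)|^p\;\EE\bigl[\psi_k(\xi_i)^p\,\one_{\{H_k<d_i\}}\bigr]\le2\epsilon_k\sum_id_i=2L\epsilon_k .
\]
These bounds hold for every partition. If the mesh is at most $h_m$, $m\ge1$, then all $d_i\le H_m$, and \eqref{eq:short} applies to $R(f_m)$ as well. In that case
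\begin{equation}\label{eq:sums}
\Bigl\|\sum_ic_id_if(\xi_i)\Bigr\|_p^p\le\eta_m+\sum_{k>m}(\eta_k+\eta_{k-1}+2L\epsilon_k).
\end{equation}
The right-hand side depends neither on the partition nor on the tags and weights, and it tends to zero as $m\to\infty$. Taking $c_i=1$ completes the proof.
\end{proof}

The threshold is not a peculiarity of $L^p$. We next carry the example over to every space that is no more convex than $L^p$. Here we ask that $\omega$ itself be concave. Some restriction is needed, since a function into $\ell^p$ with modulus $o(\tau)$ is constant.

\begin{thm}\label{THM-each}
Let $0<p<1$, and let $E$ be a quasi-Banach space which has no equivalent $r$-norm with $r>p$. If $\omega$ is a concave $p$-modulus with $D(1)=\infty$, then some function $[0,\infty)\to E$ with modulus $\omega$ and a convergent integral does not tend to zero.
\end{thm}

If $E$ is in addition a $p$-Banach space, then for concave $\omega$ the condition $D(1)<\infty$ is thus necessary and sufficient for Barb\u{a}lat's Lemma in $E$.

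Let $X_N\subset L^p$ consist of the functions that are constant on each interval $(\frac{i-1}N,\frac iN)$. The next lemma is a weak form of Kalton's quasi-Banach version of the Maurey--Pisier theorem; compare \cite{BU}. We include a proof, which uses a blocking argument in the manner of James \cite{Ja}.

\begin{lem}\label{LEM-op}
Let $E$ be a $q$-Banach space which has no equivalent $r$-norm with $r>p$. For every $N\ge2$ there is a linear map $T\colon X_N\to E$ with $\|T\|\le1$ and $\|T\one\|\ge1/2$.
\end{lem}

\begin{proof}
The numbers $a_m=\sup\{\|x_1+\dots+x_m\|:\|x_i\|\le1\}$ are nondecreasing and satisfy $m\le a_m$ and $a_{mn}\le a_ma_n$. Suppose that $m\ge2$ and $\sum_{i=1}^{m^K}\|x_i\|^r\le1$. After reordering we have $\|x_i\|\le i^{-1/r}$. Grouping the indices into $\{1\}$ and the blocks $m^{k-1}<i\le m^k$ gives
\begin{equation}\label{eq:blocks}
\Bigl\|\sum_{i=1}^{m^K}x_i\Bigr\|^q\le m^{q/r}\sum_{k=0}^K\bigl(m^{-k/r}a_{m^k}\bigr)^q .
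\end{equation}
We claim that $a_m\ge m^{1/p}$ for all $m$. Otherwise $a_m<m^{1/r}$ for some $m\ge2$ and $r\in(p,1)$. Then the right-hand side of \eqref{eq:blocks} is bounded independently of $K$, and $\inf\{(\sum_i\|x_i\|^r)^{1/r}:x=\sum_ix_i\}$, taken over finite sums, is an equivalent $r$-norm. This was excluded.

Thus $b_k=N^{-k/p}a_{N^k}\ge1$. There are a constant $B$ and infinitely many $K$ such that $b_k\le Bb_K$ for all $k\le K$. Indeed, if $(b_k)$ is bounded we take its supremum for $B$; if not, we take $B=1$ and the indices at which a new maximum is reached. For such a $K$ put $M=N^K$, and choose $x_1,\dots,x_M$ in the unit ball with $\|\sum_ix_i\|\ge a_M/2$. Let $T_0\colon X_M\to E$ map the indicator function of the $i$-th interval to $M^{-1/p}x_i$, and let $\nu_k$ be the norm of its restriction to $X_{N^k}$. By the choice of the $x_i$, and by \eqref{eq:blocks} with $m=N$ and $r=p$,
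\[
\nu_0\ge b_K/2\qquad\text{and}\qquad\nu_K\le N^{1/p}(K+1)^{1/q}Bb_K .
\]
For large $K$ this implies $\nu_K\le2^K\nu_0$, so that $\nu_{k+1}\le2\nu_k$ for some $k<K$. Pick $g\in X_{N^k}$ with $\|g\|_p=1$ and $\|T_0g\|=\nu_k$. The formula $(Jh)(x)=g(x)\,h(N^kx\bmod1)$ defines a linear isometry $J\colon X_N\to X_{N^{k+1}}$ with $J\one=g$. Hence $T=T_0J/\nu_{k+1}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-each}]
We may assume that $E$ is a $q$-Banach space, and it suffices to find an example with modulus $C\omega$ for some constant $C$. Let $f$ be the function constructed above, with $\epsilon=1/8$. Given $n\ge1$, we approximate the values $f(j/n)$, $|j|\le n$, by elements $y_j$ of one space $X_N$, $N\ge 2$, so closely that
\[
\|y_j-\one\|_p\le\tfrac14,\qquad\|y_i-y_j\|_p\le2\omega\bigl(\tfrac{|i-j|}n\bigr),\qquad\sum_j\|y_j-f(j/n)\|_p^p\le\tfrac1n .
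\]
Take $T$ from Lemma \ref{LEM-op}. Let $g_n\colon\R\to E$ vanish outside $[-1,1]$ and interpolate linearly between the values $g_n(j/n)=(1-|j|/n)Ty_j$. Then $\|g_n(0)\|^q\ge2^{-q}-4^{-q}$.

Since $\min(\delta,1)\le\omega(\delta)/\omega(1)$, the restriction of $g_n$ to the grid $\frac1n\mathbb Z$ has modulus $C\omega$, with $C$ independent of $n$. The same bound holds inside each cell of the grid, because $n\delta\,\omega(1/n)\le\omega(\delta)$ for $\delta\le1/n$ by concavity. Splitting an arbitrary interval at its first and last grid point, we see that $g_n$ has modulus $3^{1/q}C\omega$ on $\R$.

For $a<b$ we have $\int_a^bg_n=T\bigl(\frac1n\sum_{-n<j\le n}c_jy_j\bigr)$ with certain $c_j\in[0,1]$. By \eqref{eq:sums} and the choice of the $y_j$, these integrals tend to zero as $n\to\infty$, uniformly in $a$ and $b$. Choose $n_k$ such that their quasi-norms are at most $2^{-k}$, and put $F(t)=\sum_{k\ge1}g_{n_k}(t-3k)$. The summands have disjoint supports, so $F$ has modulus $6^{1/q}C\omega$. It has finite-dimensional range on compact intervals, and its integral converges by the Cauchy criterion. But $F(3k)$ does not tend to zero.
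\end{proof}

\section{Optimal rates of decay}\label{SEC-3}

It remains to see how fast $f$ decays on the good side of the threshold. Let $D(1)<\infty$. For $x>0$ there is exactly one $s>0$ with $sD(s)=x^p$, and we define
\[
\Phi(x)=\frac xs=\bigl(s^{1-p}D(s)\bigr)^{1/p}=x^{1-p}D(s),\qquad\Phi(0)=0 .
\]
The function $\Phi$ is increasing, $\Phi(x)/x$ is decreasing, and $\Phi(x)=o(x^{1-p})$ as $x\to0$.

\begin{thm}\label{THM-rate}
Let $0<p<1$ and let $\omega$ be a $p$-modulus with $D(1)<\infty$.
\begin{itemize}
\item[(i)] If a function $f$ from $[0,\infty)$ into a $p$-Banach space has modulus $\omega$ and a convergent integral, then $\|f(t)\|^p\le3\,\Phi(S(t))^p$ for all $t\ge0$.
\item[(ii)] Let $\sigma\colon[0,\infty)\to(0,\infty)$ be nonincreasing with limit $0$. There is $f\colon[0,\infty)\to L^p$ with modulus $\omega$ and a convergent integral such that $S(t)\le\sigma(t)$ for all $t$, and
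\[
\|f(t)\|_p^p\ge\frac{p(1-p)}{272}\,\Phi\bigl(\sigma(t+2)\bigr)^p\qquad\text{for all sufficiently large }t.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Use \eqref{eq:upper} with $sD(s)=S(t)^p$, or let $s\to0$ if $S(t)=0$.

(ii) Define $s_n$ by $s_nD(s_n)=\sigma(n+1)^p$, and put $A_n=\Phi(\sigma(n+1))$. Then $A_ns_n=\sigma(n+1)$ and $A_n^p=s_n^{1-p}D(s_n)$. Choose $n_0$ such that $s_n\le1/4$ and $A_n^p\le w(1)$ for $n\ge n_0$. For these $n$ let $r_n=1/\lceil1/s_n\rceil\in[s_n/2,s_n]$. Concavity gives $w(\tau/4)\ge w(\tau)/4$, and hence
\[
D(r_n/2)\ge D(s_n/4)\ge4^{-p}D(s_n)>D(s_n)/4 .
\]
So Lemma \ref{LEM-width} applies with $b=r_n/2$ and $Z_n=p(1-p)D(s_n)/4$, and yields a random variable $H_n\le r_n/2$. Let $U$ be uniformly distributed on $[0,1)$ and independent of $(H_n)$, all on the probability space $(0,1)$. With $c^p=p(1-p)/68$ we put
\[
G_n=cA_n\Bigl(\one_{[n,n+1)}-\frac{r_n}{H_n}\sum_{j=0}^{1/r_n-1}\one_{[n+jr_n,\,n+jr_n+H_n)}\Bigr),\qquad G=\sum_{n\ge n_0}G_n,\qquad f(t)=G(t+U).
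\]
We refer to the intervals $[n+jr_n,n+(j+1)r_n)$ as cells.

For $\delta\ge0$ we treat each indicator function separately and obtain
\begin{align*}
\EE\int_\R|G_n(x+\delta)-G_n(x)|^p\dd x
&\le2c^pA_n^p\Bigl(\min(\delta,1)+\frac{r_n^{p-1}w(\delta)}{Z_n}\Bigr)\\
&\le c^p\Bigl(2+\frac{16}{p(1-p)}\Bigr)w(\delta)\le\frac{w(\delta)}4 .
\end{align*}
Here we used $w(1)\min(\delta,1)\le w(\delta)$ and $s_n/r_n\le2$. At most four of the $G_n$ contribute to $\|f(t+\delta)-f(t)\|_p^p=\EE\int_t^{t+1}|G(x+\delta)-G(x)|^p\dd x$. Thus $f$ has modulus $\omega$.

Each $H_n$ is bounded away from zero, so on compact intervals $f$ is bounded in $L^\infty$. Being continuous into $L^p$, it is therefore continuous into $L^1$. Its Riemann sums converge in $L^1$, and hence in $L^p$, to the Bochner integral. By Fubini's theorem,
\[
\int_t^sf=P(s+U)-P(t+U),\qquad\text{where }P(x)=\int_0^xG .
\]
The function $P$ vanishes on $[0,n_0]$ and at the endpoints of all cells, and $-cA_nr_n\le P\le0$ on $[n,n+1]$. As $cA_nr_n\le\sigma(n+1)$, we have $-\sigma(x)\le P(x)\le0$ for all $x\ge0$. It follows that $S(t)\le\sigma(t)$, and that the integral of $f$ converges.

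Finally let $t\ge n_0$. The cells contained in $[t,t+1)$ have total length at least $1/2$. On the right half of each of them $G\ge c\,\Phi(\sigma(t+2))$. Hence $\|f(t)\|_p^p\ge\frac14c^p\,\Phi(\sigma(t+2))^p$.
\end{proof}

In particular, $\Phi$ is optimal up to a factor depending only on $p$. Suppose that $\Psi$ is nondecreasing, and that every $L^p$-valued function as in (i) satisfies $\|f(t)\|_p\le\Psi(S(t))$ for large $t$. For $\sigma(t)=1/(1+t)$ we have $\Phi(\sigma(t+2))\ge\Phi(\sigma(t))/3$, and so (ii) gives $\Psi(x)\ge\frac13\bigl(p(1-p)/272\bigr)^{1/p}\Phi(x)$ for all small $x>0$.

We can now name all quasi-Banach spaces in which the H\"older estimate of \cite[Theorem 8]{FW} survives. Its exponent never deteriorates gradually: either it persists, or the lemma fails.

\begin{cor}\label{COR}
For a quasi-Banach space $E$ and $0<\alpha\le1$ the following are equivalent.
\begin{itemize}
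\item[(a)] Every $f\colon[0,\infty)\to E$ with a convergent integral and a modulus of the form $c\tau^\alpha$, $c>0$, tends to zero at infinity.
\item[(b)] There is a constant $C$ such that every such $f$ satisfies $\|f(t)\|\le C\,c^{1/(1+\alpha)}S(t)^{\alpha/(1+\alpha)}$ for all $t\ge0$.
\item[(c)] $E$ has an equivalent $r$-norm for some $r>1/(1+\alpha)$.
\end{itemize}
\end{cor}

\begin{proof}
Assume (c). We may decrease $r$ so that $r<1$, keeping $\theta=r(1+\alpha)-1>0$. With $r$ in the role of $p$ we find $D(s)=c^rs^\theta/\theta$ and
\[
\Phi(x)=\theta^{-1/(1+\theta)}\,c^{1/(1+\alpha)}\,x^{\alpha/(1+\alpha)} .
\]
So (b) follows from Theorem \ref{THM-rate}(i). Clearly (b) implies (a). If (c) fails, Theorem \ref{THM-each} applies with $p=1/(1+\alpha)$ and $\omega(\tau)=\tau^\alpha$, since then $\omega(\tau)^p\tau^{p-2}=1/\tau$. Thus (a) fails.
\end{proof}

For instance, Barb\u{a}lat's Lemma holds for Lipschitz functions into $\ell^p$ exactly when $p>1/2$. Our last example shows that close to the threshold the loss of convexity also changes the order of decay.

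\begin{ex}
Let $1/2<p<1$ and $\beta\ge0$. The function
\[
\omega(\tau)=\tau^{1/p-1}\bigl(\log\tfrac1\tau\bigr)^{-\beta}
\]
is increasing and concave on some interval $(0,\tau_0]$, and we continue it by a constant. Consider functions with modulus $\omega$ and a convergent integral. In a Banach space, the averaging argument of \cite{FW} gives $\|f(t)\|\le\inf_{s>0}\bigl(S(t)/s+\omega(s)\bigr)$. For every $\beta$ and small $S(t)$ this bound is of order
\[
S(t)^{1-p}\Bigl(\log\frac1{S(t)}\Bigr)^{-\beta p}.
\]
In $\ell^p$ and in $L^p$, Theorems \ref{THM-main} and \ref{THM-each} show that all such functions tend to zero if and only if $\beta>1/p$. In that case $D(s)=(\log\frac1s)^{1-\beta p}/(\beta p-1)$ for small $s$, and the solution of $sD(s)=x^p$ satisfies $\log\frac1s\sim p\log\frac1x$. By Theorem \ref{THM-rate}, the optimal bound in $L^p$ is of order
\[
S(t)^{1-p}\Bigl(\log\frac1{S(t)}\Bigr)^{1-\beta p},
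\]
which exceeds the Banach space bound by exactly one logarithm.
\end{ex}

\begin{thebibliography}{99}

\bibitem{AA}
F.~Albiac and J.~L.~Ansorena, Optimal average approximations for functions mapping in quasi-Banach spaces, arXiv:1308.6127.

\bibitem{AAW}
F.~Albiac, J.~L.~Ansorena and P.~Wald, Differentiability of Lipschitz curves in $p$-Banach spaces, arXiv:2609.26992.

\bibitem{Ba}
I.~Barb\u{a}lat, Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires, \emph{Rev. Math. Pures Appl.} \textbf{4} (1959), 267--270.

\bibitem{BU}
J.~Bastero and Z.~Uriz, Cotype of $p$-Banach spaces, \emph{Compositio Math.} \textbf{57} (1986), 73--80.

\bibitem{FW}
B.~Farkas and S.-A.~Wegner, Variations on Barb\u{a}lat's Lemma, \emph{Amer. Math. Monthly} \textbf{123} (2016), 825--830; arXiv:1411.1611.

\bibitem{Ja}
R.~C.~James, Uniformly non-square Banach spaces, \emph{Ann. of Math.} \textbf{80} (1964), 542--550.

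\bibitem{Ka}
N.~J.~Kalton, Curves with zero derivative in $F$-spaces, \emph{Glasgow Math. J.} \textbf{22} (1981), 19--29.

\bibitem{KPR}
N.~J.~Kalton, N.~T.~Peck and J.~W.~Roberts, \emph{An $F$-space Sampler}, London Math. Soc. Lecture Note Ser. 89, Cambridge University Press, Cambridge, 1984.

\bibitem{MO}
S.~Mazur and W.~Orlicz, Sur les espaces m\'etriques lin\'eaires I, \emph{Studia Math.} \textbf{10} (1948), 184--208.

\bibitem{Po}
M.~M.~Popov, On integrability in $F$-spaces, \emph{Studia Math.} \textbf{110} (1994), 205--220.

\bibitem{Ro}
S.~Rolewicz, \emph{Metric Linear Spaces}, 2nd ed., D.~Reidel, Dordrecht, 1985.

\bibitem{Sun}
Z.~Sun, A gathering of Barbalat's lemmas and their (unsung) cousins, arXiv:2301.00466.

\bibitem{TW}
P.~Turpin and L.~Waelbroeck, Int\'egration et fonctions holomorphes dans les espaces localement pseudo-convexes, \emph{C. R. Acad. Sci. Paris S\'er. A} \textbf{267} (1968), 160--162.

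\end{thebibliography}

\end{document}
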